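# Active Target Localization without Separability: Star-Unimodal Fields Need $n^{2/3+o(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization by matrix completion assumes that the target field is separable, or nearly so, and that it decays in every direction away from the target. This paper determines what the second assumption achieves by itself. We consider an $n\times n$ grid, a target at a grid point, a field that strictly decreases along every ray from the target, and noiseless adaptive samples at grid points. Confining the target to half of the grid with probability $3/4$ takes $\Omega(n^{2/3})$ samples in the worst case. This holds even for fields that are entrywise arbitrarily close to rank one, although $O(\log n)$ samples suffice at rank exactly one. Conversely, for every $\epsilon>0$, a randomized algorithm finds the target exactly with $O_\epsilon(n^{2/3+\epsilon})$ expected samples, with no assumption on rank, smoothness or symmetry.

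## I. Introduction

A target can often be located from far fewer samples than are needed to reconstruct its field. Choudhary, Kumar, Narayanan and Mitra [1] pursue this idea under two main hypotheses: the field is separable in known directions, and it decays along every ray from the target. Their algorithm completes an $n\times n$ rank-one matrix from about $n\log^2 n$ entries, shrinks the search region, and repeats. Separable fields are rare, so they also apply it to fields whose second singular value is merely small. We ask how far separability can be weakened, and at what cost.

### A. Contributions and Organization

We answer this for noiseless grid samples, strictly decaying fields and a target on the grid. Replacing exact separability by approximate separability, at any positive tolerance, raises the worst-case cost from $O(\log n)$ to $\Omega(n^{2/3})$ samples (Theorem 1). Removing separability altogether costs only $n^{2/3+o(1)}$ expected samples (Theorem 2). The optimal exponent is therefore $2/3$ in both cases. The upper bound is the main result.

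Section II gives the model. Section III presents the algorithm, the theorems and the supporting lemmas. Section IV concludes, and the appendices contain the proofs.

### B. Related Work

Later work replaces separability by other hypotheses that are stronger than decay along rays. Chen and Mitra [2] treat isotropic fields. Narayanamurthy and Mitra [3] treat matrices whose rows and columns are unimodal about a common mode. Lee and Valiant [4] optimize star-convex functions with polylogarithmic dependence on the accuracy, using a convexity inequality along rays. Under decay alone, the best bound we know of is the elementary $O(n\log n)$, obtained by bisecting every row.

The closest combinatorial result is due to Alon [5]. He showed that $\Omega(n^{2/3})$ points are necessary, and $O(n^{2/3}\log n)$ sufficient, for their connecting lines to cover the grid. Theorem 1 combines his counting argument with the familiar device of hiding a center by random values (see, e.g., [6]). A cover does not give an algorithm, because two samples exclude only one side of their line, and the field decides which side.

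Our upper bound must exclude many locations for every ordering of the field values. It uses a determinant argument in the style of Helfgott and Venkatesh [7], and the invariance of Dirichlet laws under random moves toward a vertex (cf. [11]). It also uses three classical theorems.

- **Bombieri–Pila [8].** An absolutely irreducible real curve of degree $d\ge2$ has $O_{d,\alpha}(N^{1/d+\alpha})$ integer points in a square of side $N$, for every $\alpha>0$.
- **Large sieve [9].** If $(a_l)$ is supported on $N$ consecutive integers, then $\sum_\alpha|\sum_l a_l e(\alpha l)|^2\le (N+R^2)\sum_l|a_l|^2$. Here $\alpha$ runs over the fractions modulo 1 with denominator at most $R$.
- **Ingham [10].** The interval $[s,s+s^{3/4}]$ contains $(1+o(1))s^{3/4}/\log s$ primes.

### C. Notation

We write $e(s)=e^{2\pi i s}$, and $A\lesssim B$ for $A=O(B)$. In the upper bound, $\epsilon$ is fixed, $n$ is large, and constants may depend on $\epsilon$. For a nonzero vector $v$ of a lattice $\Lambda$, $\gcd(v)$ is the largest $g$ with $v\in g\Lambda$, and $v^\circ=v/\gcd(v)$. We set $\gcd(0)=\infty$. We freely use that a nonzero integer of size $n^{O(1)}$ has $n^{o(1)}$ divisors and $O(1)$ prime factors above $n^{1/4}$.

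## II. System Model

### A. Target Field Assumptions

Let $\mathcal V=\{1,\dots,n\}^2$. A field $H:\mathcal V\to(0,\infty)$ is *star-unimodal* with target $c^*\in\mathcal V$ if

$$H(x)>H(y)\quad\text{for all distinct }x,y\in\mathcal V\text{ with }x\text{ on the segment }[c^*,y].$$

This is the strict form of assumption (A2) of [1], restricted to the grid. Some strictness is needed, since a field that is constant except at the target requires $\Omega(n^2)$ samples. Continuity adds no constraint: interpolating along rays and then in the angle extends any such $H$ to a continuous field that strictly decreases along all rays from $c^*$.

If $H$ also has rank one, all its rows are strictly unimodal with a common peak, and so are its columns. Two bisections then find $c^*$ with $O(\log n)$ samples.

### B. Elimination Formulation

A pair of distinct sampled points $(x,y)$ *refutes* $c\in\mathcal V$ if $x\in[c,y]$ and $H(x)\le H(y)$. The target is never refuted. It therefore suffices to refute every other location.

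## III. Sampling and Localization Approach

### A. The Algorithm

Fix $0<\epsilon<1/10$ and put $\delta=\epsilon/4$. The algorithm keeps a set $C$ of candidates, initially $\mathcal V$.

A *window* is given by non-collinear $c_0,c_1,c_2\in C$ and a positive integer $m$ dividing $c_1-c_0$ and $c_2-c_0$. Its coordinates send these three points affinely to $0$, $(\frac12,0)$ and $(0,\frac12)$. In these coordinates $c_0+m\mathbb Z^2$ is a lattice $\Lambda$ of covolume $1/V$, where

$$V=4|\det(c_1-c_0,c_2-c_0)|/m^2\in[4,4n^2].$$

The *content* of the window is $S=C\cap\Lambda\cap[-\frac12,\frac12]^2$. Set

$$\theta=n^{-2/3-\epsilon/2},\qquad D=n^{2/3+\epsilon/4},\qquad Q=\sqrt{V/D},\qquad \eta=n^{-\epsilon_0},$$

where $\epsilon_0>0$ is fixed after Lemma 2.

**Algorithm 1.** While $|C|>1$, perform the following round.

- **(S1)** Find a line with the most candidates. If it has more than $n^{-2/3-\epsilon}|C|$, sample two consecutive candidates in the middle of the line and go to (S4).
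- **(S2)** Otherwise choose a window maximizing $|S|V^{-\delta}$.
- **(S3)** Draw an integer $q\in[\eta Q,2Q]$ uniformly, and then a coset of $q\Lambda$ in $\Lambda$ uniformly. Sample all points of this coset in the convex hull of $S$. These points belong to $\mathcal V$.
- **(S4)** Delete every refuted candidate.

### B. Correctness and the Sampling–Localization Trade-off

**Theorem 1.** *Let $n\ge2$ and $\gamma>0$. Suppose that a randomized adaptive algorithm takes at most $k$ samples and returns at most $\alpha n^2$ grid points. Then, for some star-unimodal field with values in $[1,1+\gamma]$, the returned set contains the target with probability at most $\alpha+7k^{3/2}/n$.*

*Proof.* Appendix A.

Such a field is within $\gamma$ of the all-ones matrix in every entry, so its singular values satisfy $\sigma_2/\sigma_1\le\gamma$. Halving the search region with probability $3/4$ nevertheless needs $k\ge(n/28)^{2/3}$. The hard fields vary irregularly between rays. There is no conflict with Theorem 2 of [1], which assumes rank exactly one and a sharp peak.

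**Theorem 2.** *Let $0<\epsilon<1/10$ and $n\ge n_0(\epsilon)$. On every star-unimodal field, Algorithm 1 returns the target with probability one and takes $O_\epsilon(n^{2/3+\epsilon}\log n)$ samples in expectation.*

*Proof.* Section III-C.

The main step is the following estimate for one round.

**Proposition 1.** *For every field $H$, a round that reaches (S3) takes $O(D\eta^{-2})$ samples and deletes at least $\eta^6|S|$ candidates in expectation.*

*Proof.* Appendix F.

The idea is as follows. If few candidates can be refuted, then $H$ decreases along most of their rays. A flow along these rays can be balanced, so $H$ must be nearly constant in rank along them (Lemma 3). However, the rays intersect too richly to be separated into many small classes (Lemma 4).

From now on we work in the window chosen in (S2). Let $\mu$ be uniform on $S$, and write $[x,y]=V\det(x,y)$. This form is integral and unimodular on $\Lambda$, and the characters of $\Lambda$ are $e([\xi,\cdot])$ with $\xi\in\mathbb R^2/\Lambda$. Define

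$$U_\kappa=\{v\in\Lambda\setminus\{0\}:\ |v|\le3/Q,\ |v^\circ|\ge\kappa/Q\}.$$

**Lemma 1.** *We have $|S|\ge n^{-\epsilon/2}|C|$, and the following hold.*

*(a) Under $\mu$, a line has mass at most $\theta$. A strip of width $s$ has mass at most $\max\{\theta,(8s)^\delta\}$. A coset of $g\Lambda$ has mass at most $\max\{\theta,(4/g^2)^\delta\}$.*

*(b) The shortest nonzero vector of $\Lambda$ has length $\lambda\ge1/(4V\theta)$. Also $Q\gtrsim n^{1/3}$, and each of $Q/D$, $Q\theta$, $D\theta$ is at most $n^{-\epsilon/4}$.*

*(c) A disc of radius $R\ge\theta$ contains $O(VR^2)$ points of $\Lambda$.*

*(d) Let $n^{-\epsilon/8}\le\kappa\le1$. Of the $O(D)$ lattice vectors with $|v|\le3/Q$, all but $O(\kappa D)$ lie in $U_\kappa$. A sublattice of index at least $r$ contains $O(\kappa^{-1}(1+D/r))$ vectors of $U_\kappa$.*

*Proof.* Appendix B.

**Lemma 2.** *For every $\alpha>0$ there is $\alpha'=\alpha'(\alpha,\epsilon)>0$ such that, for large $n$, independent $c,c'\sim\mu$ satisfy $\mathbb P(\gcd(c-c')>n^\alpha)\le n^{-\alpha'}$.*

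*Proof.* Appendix C.

We fix $\epsilon_0=\min\{\epsilon,\alpha'(1/4,\epsilon)\}/100$. Then

$$Q/D,\ Q\theta,\ D\theta\le\eta^{25},\qquad \mathbb P(\gcd(c-c')>n^{1/4})\le\eta^{100},\qquad \eta Q>n^{1/4}.\tag{1}$$

**A random probe.** The following construction is used only in the analysis. Tile the plane by squares of side $\eta$, and call a square *heavy* if its mass is at least $\eta^3$. The other squares have total mass $O(\eta)$. A *frame* is an ordered triple of heavy squares whose centers $a_1,a_2,a_3$ span area at least $\kappa_0$.

For a small constant $\kappa_0$, three independent $\mu$-points fall in a frame with probability at least $1/2$. To see this, apply the strip bound of Lemma 1(a) to the second point and then to the third. Draw a frame $T$ with probability proportional to the product of its three masses. Let $\mu_i$ be $\mu$ conditioned on its $i$th square. Then

$$\mu_i\le\eta^{-3}\mu,\qquad \mathbb E_T\,\mu_i(c)\le2\mu(c),\qquad \mathbb E_T\,\mu_1(c)\mu_2(c')\le2\mu(c)\mu(c').\tag{2}$$

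Let $b_1,b_2,b_3$ be barycentric coordinates for the triangle $a_1a_2a_3$. Let $\Phi$ be the probability density on this triangle proportional to $(b_1b_2b_3)^2$. Draw $i\in\{1,2,3\}$ uniformly. Let $f_0$ be the density of $z-a_i$, where $z$ has density proportional to $(b_1b_2b_3)^2/b_i$ on the triangle. Both $\Phi$ and $f_0$ are $O(1)$ and $O(1)$-Lipschitz on the whole plane.

Fix a Schwartz probability density $\phi$ whose Fourier transform is supported in the unit disc, and put $f=f_0*\eta^{-2}\phi(\cdot/\eta)$. Given $(T,i)$, draw the following independently:

- a candidate $c\sim\mu_i$;
- a vector $v\in\Lambda$, with probability $f(Qv)/D$;
- a number $t\in[0,1]$ with density $8t^7$, and then a uniform prime $j\in[s,s+s^{3/4}]$, where $s=Q(t+\eta)$.

The probe is $x=c+jv$.

The probabilities of $v$ sum to one by Poisson summation, because nonzero vectors dual to $Q\Lambda$ have length at least $V\lambda/Q>1/\eta$. We have $f\lesssim1$ everywhere, and $f(y)\lesssim\eta|y|^{-3}$ for $|y|\ge3$. Lemma 1(c,d) therefore gives

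$$\mathbb P(v=v_0)\lesssim1/D,\qquad \mathbb P(v\notin U_\kappa)\lesssim\kappa\quad(\eta\le\kappa\le1).\tag{3}$$

The construction and Ingham's theorem give

$$t\le j/Q\le t+2\eta,\qquad \eta Q\le j\le2Q,\qquad \mathbb P(j=j_0)\lesssim Q^{-1}\log n.\tag{4}$$

**Lemma 3.** *Let $(\omega,\Phi_\omega)$ be either $(1,\Phi)$ or $(9(1-t),\,3b_i\Phi)$. For every $T$ and $i$,*

$$\sum_{y\in\Lambda}\Big|\mathbb E[\omega\,1\{x=y\}\mid T,i]-\Phi_\omega(y)/V\Big|\lesssim\eta .$$

*Proof.* Appendix D.

Next fix a constant $\kappa\in(0,1]$. A *ray* is a pair $\ell=(c,v)\in S\times U_\kappa$, and its weight is $w(\ell)=\mu(c)/D$. For two rays with $u=v^\circ$ and $u'=(v')^\circ$, put

$$W(\ell,\ell')=|[u,u']|\cdot1\{c-c'\in\mathbb Zu+\mathbb Zu'\}.$$

Thus $W>0$ exactly when the two lines cross at a lattice point.

**Lemma 4.** *Let $\beta=\eta^{1/3}$, and let $\mathcal R_1,\mathcal R_2,\dots$ be disjoint sets of rays, each of weight $O(\beta)$. For some $\epsilon_1=\epsilon_1(\epsilon)>0$ and all large $n$,*

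$$\sum_k\sum_{\ell,\ell'\in\mathcal R_k}w(\ell)w(\ell')W(\ell,\ell')\le n^{-\epsilon_1}.$$

*Proof.* Appendix E.

### C. Complexity Computations

We deduce Theorem 2. A round using (S1) takes two samples and deletes at least a third of the candidates on its line. By Proposition 1, any other round has a budget of $O(D\eta^{-2})$ samples and deletes an expected fraction at least $\eta^6n^{-\epsilon/2}$ of $C$. Since $D\eta^{-8}n^{\epsilon/2}\le n^{2/3+\epsilon}$, in both cases

$$\text{budget}\lesssim n^{2/3+\epsilon}\,\mathbb E[\text{fraction deleted}]\le n^{2/3+\epsilon}\,\mathbb E[\text{decrease of }\log|C|].$$

The target always remains in $C$, so $\log|C|$ decreases by at most $2\log n$ in total. Summing over rounds bounds the expected number of samples and shows that the algorithm stops almost surely. ∎

The algorithm only compares values, so it tolerates noise when there is a margin. Suppose that readings have independent $N(0,\sigma^2)$ errors and that the defining inequalities for $H$ hold with margin $\Delta$, with $\sigma/\Delta$ known. Average $\lceil32\sigma^2\Delta^{-2}\log n\rceil$ readings at each sampled point. With probability at least $1-2n^{-2}$, the averaged field satisfies the same strict inequalities, and Theorem 2 applies to it.

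## IV. Conclusions

For noiseless samples and a target on the grid, strict decay along rays permits localization with $n^{2/3+o(1)}$ expected samples. The exponent is optimal, and assuming that the field is close to rank one does not lower it. We have not determined the $n^{o(1)}$ factor or the deterministic complexity. The constants in Theorem 2 are too large for us to claim a practical gain.

## Appendix A: Proof of Theorem 1

By averaging, it suffices to treat a deterministic algorithm on a random field. We may assume that it never repeats a sample. Draw $c^*$ uniformly from $\mathcal V$. For each primitive $u\in\mathbb Z^2$, draw an independent $Z_u$ uniformly from $[1,2]$. Set

$$H(c^*)=1+\gamma,\qquad H(c^*+ju)=1+\tfrac\gamma3(Z_u-jn^{-4})\quad(j\ge1).$$

This field is star-unimodal with values in $[1,1+\gamma]$.

Consider a null experiment in which the answers are independent copies of $1+\gamma Z_u/3$, independent of $c^*$. A true answer on a previously unsampled ray is within total variation distance $n^{-3}$ of a null answer. Except with probability $kn^{-3}$, we can therefore couple the two runs until a sample hits $c^*$ or a previously sampled ray.

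In the null run, the sample set $X$ and the output are independent of $c^*$. The output thus contains $c^*$ with probability at most $\alpha$. A hit requires $c^*$ to lie in $X$ or on a line through two points of $X$.

We count such locations as in [5]. There are at most $4s$ directions whose primitive vector has maximum norm $s$. In each of them $X$ determines at most $k/2$ lines, and each such line has at most $2n/s$ grid points. Directions with $s\le\sqrt k$ therefore cover at most $4k^{3/2}n$ points. The remaining lines number at most $k^2/2$ and cover at most $k^{3/2}n$ points. The success probability is at most

$$\alpha+kn^{-3}+(k+5k^{3/2}n)/n^2\le\alpha+7k^{3/2}/n.\qquad∎$$

## Appendix B: Proof of Lemma 1

Let $S'\subseteq C$ be non-collinear, with all its points congruent modulo $m'$. By Cramer's rule, $S'$ lies in the content of the window given by $m'$ and a largest triangle in $S'$. If that window has parameter $V'$, maximality in (S2) gives

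$$|S'|\le|S|(V'/V)^\delta.$$

Taking $S'=C$ and $m'=1$ gives $|S|\ge n^{-2\delta}|C|$.

(a) The bound for lines follows because (S1) did not apply. It also covers collinear subsets of strips and cosets. A non-collinear subset of $S$ in a strip of width $s$ has $V'/V\le8s$. One in a coset of $g\Lambda$ has $V'/V\le4/g^2$.

(b) For nonzero $u\in\Lambda$, the integer $[u,c]$ takes at most $2V|u|+1$ values on $S$. Each value has mass at most $\theta$, so $|u|\ge1/(4V\theta)$. Minkowski's bound $\lambda\le2V^{-1/2}$ then gives $V\gtrsim\theta^{-2}$. The other claims follow from $\theta^{-2}\lesssim V\le4n^2$.

(c) A reduced basis shows that any disc of radius $R$ contains $O(1+R/\lambda+VR^2)$ lattice points. Apply (b).

(d) The total count $O(D)$ follows from (c). For $R\ge\lambda$, there are $O(R/\lambda+VR^2)$ primitive vectors with length in $[R,2R]$. Each has at most $3/(QR)$ positive multiples of length at most $3/Q$. Summing over dyadic $R\le\kappa/Q$ gives $O(DQ\theta\log n+\kappa D)=O(\kappa D)$.

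For the last claim, consider the lines through the origin that contain a nonzero sublattice vector of length at most $3/Q$. Choose one such vector on each line, with polar angle in $[0,\pi)$. Consecutive vectors span triangles with disjoint interiors and area at least $r/(2V)$, inside a disc of area $9\pi D/V$. So there are $O(1+D/r)$ lines, and each contains $O(1/\kappa)$ vectors of $U_\kappa$. ∎

## Appendix C: Proof of Lemma 2

Identify $S$ with a subset of $\mathbb Z^2\cap[-n,n]^2$ through the map $c\mapsto(c-c_0)/m$ in the original coordinates. Choose a constant degree $d$ such that $N=\binom{d+2}2=2s$ is even and $\alpha s^2\ge dN+2$.

The zero set of a nonzero real polynomial of degree at most $d$ has mass $O(n^{0.6}\theta)=O(n^{-1/15})$. Indeed, linear components have mass at most $\theta$, and real nonlinear components are covered by Bombieri–Pila. A non-real component has $O(1)$ real points by Bézout's theorem.

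Draw $y_1,\dots,y_s,y_1',\dots,y_s'$ independently from $\mu$. Let $M$ be the $N\times N$ matrix whose rows list the monomials of degree at most $d$ at these points. Exposing its rows one at a time gives

$$\mathbb P(\det M=0)=O(n^{-1/15}).$$

Let $p=\mathbb P(n^\alpha<\gcd(c-c')<\infty)$ and $g_{ab}=\gcd(y_a-y_b')$. By two applications of Jensen's inequality, all $s^2$ numbers $g_{ab}$ lie in $(n^\alpha,\infty)$ with probability at least $p^{s^2}$.

Given two different index pairs, the second involves a point absent from the first. Condition on all the other points. A finite first gcd has $n^{o(1)}$ divisors. By Lemma 1(a), the two gcds share a divisor above $n^{1/s^4}$ with probability at most $n^{-\alpha_1}$, for a constant $\alpha_1>0$.

Suppose that all $g_{ab}$ lie in $(n^\alpha,\infty)$ and that no two share such a divisor. Their least common multiple is at least their product divided by the product of their pairwise gcds. It is therefore at least

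$$n^{\alpha s^2-1}>N!\,n^{dN}\ge|\det M|.$$

Each $g_{ab}$ divides $\det M$, since two rows are congruent modulo it. Hence $\det M=0$. We conclude that $p^{s^2}\lesssim n^{-1/15}+n^{-\alpha_1}$. Finally, $\mathbb P(c=c')\le\theta$. ∎

## Appendix D: Proof of Lemma 3

Condition on $(T,i)$. Put $f_j(y)=(Q/j)^2f(Qy/j)$. Then

$$p(y):=\mathbb E[\omega1\{x=y\}]=V^{-1}\mathbb E\big[\omega\,j^2\,1\{y-c\in j\Lambda\}\,f_j(y-c)\big].$$

Let $\tilde p(y)=V^{-1}\mathbb E[\omega f_j(y-c)]$. The disc $B$ of radius 7 about the origin has $O(V)$ lattice points. Outside $B$, the function $\Phi_\omega$ vanishes and $p$ has mass $O(\eta)$ by (3). It suffices to prove

$$\sup|V\tilde p-\Phi_\omega|\lesssim\eta\qquad\text{and}\qquad V\sum_y|p-\tilde p|^2\lesssim\eta^2.$$

**The main term.** For $y$ in the triangle put $s=1-b_i(y)$. The function $8t^7\cdot t^{-2}f_0((y-a_i)/t)$ is a constant multiple of $(t-s)_+\prod_{l\ne i}b_l(y)^2$, and it vanishes for $y$ outside the triangle. Since

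$$\int_s^1(t-s)\,dt=\tfrac12b_i^2,\qquad\int_s^19(1-t)(t-s)\,dt=\tfrac32b_i^3,$$

we obtain $\mathbb E[\omega t^{-2}f_0((y-a_i)/t)]=\Phi_\omega(y)$.

The function $f_0$ is Lipschitz with bounded support. Replacing $f$ by $f_0$, $c$ by $a_i$, and $j/Q$ by $t$ therefore changes $f_j(y-c)$ by $O(\eta t^{-3})$. As $\mathbb Et^{-3}=O(1)$, the first estimate follows.

**The error term.** Take Fourier transforms with respect to $e(-[\xi,\cdot])$. Expand the congruence condition in characters and apply Poisson summation:

$$\widehat{p-\tilde p}(\xi)=\hat\mu_i(\xi)\,\mathbb E\Big[\omega\sum_{a\in\Lambda\setminus j\Lambda}\hat f_j(\xi-a/j)\Big].$$

Here $|\hat f_j|\le1$, and $\hat f_j$ is supported in the disc of radius $r_0=1/(V\eta^2)$. For fixed $j$, the points $a/j$ are separated by $\lambda/j>2r_0$, so at most one term is nonzero. Square this expression using two independent primes $j,j'$. Plancherel's theorem and (4) give

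$$V\sum_y|p-\tilde p|^2\lesssim\frac{\log^2n}{\eta^4Q^2}\ \sup_\zeta\sum_{j,j',a}|\hat\mu_i(a/j+\zeta)|^2.\tag{5}$$

The sum is over primes $j,j'\in[\eta Q,2Q]$ and nonzero $a\in\Lambda/j\Lambda$ such that $|a/j-a'/j'|\le2r_0$ for some $a'\in\Lambda$. Below, $c$ and $c'$ are independent with law $\mu_i$.

By orthogonality, (1) and (2), the terms with $j=j'$ contribute at most

$$\sum_jj^2\,\mathbb P(c-c'\in j\Lambda)\lesssim Q^2\eta^{-6}(Q\theta+\eta^{100})\lesssim Q^2\eta^{19}.$$

For $j\ne j'$, the vector $b=j'a-ja'$ is nonzero and has length at most $8/(D\eta^2)$. By Lemma 1(c), there are $O(Q^2/(D\eta^4))$ such vectors. We have $a\equiv kb\pmod j$, where $kj'\equiv1\pmod j$. Each pair $(j,k)$ arises from $O(1/\eta)$ primes $j'$. For fixed $b\ne0$,

$$\sum_j\sum_{k\bmod j}|\hat\mu_i(kb/j+\zeta)|^2\le\sum_jj\,\mathbb P(j\mid[b,c-c'])\lesssim Q(1+Q\eta^{-3}\theta)\lesssim Q.$$

The term $Q\eta^{-3}\theta$ accounts for the event $[b,c-c']=0$. Thus the terms with $j\ne j'$ contribute $O(\eta^{-5}Q^3/D)=O(Q^2\eta^{20})$. The right side of (5) is $O(\eta^{15}\log^2n)$, as required. ∎

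## Appendix E: Proof of Lemma 4

Constants may depend on $\kappa$. Define

$$F_k(\xi)=\sum_{(c,v)\in\mathcal R_k:\ [\xi,v^\circ]\in\mathbb Z}w(c,v)\,e([\xi,c]).$$

For non-parallel $u,u'$, the frequencies $\xi$ with $[\xi,u],[\xi,u']\in\mathbb Z$ form the character group of $\Lambda/(\mathbb Zu+\mathbb Zu')$. This group has order $|[u,u']|\le9D$, and summing $e([\xi,c-c'])$ over it gives $W(\ell,\ell')$. The sum in the lemma is therefore at most

$$\sum_k\ \sum_{\operatorname{ord}\xi\le9D}|F_k(\xi)|^2,\tag{6}$$

because the additional terms, from parallel pairs, form a sum of squares. We split (6) at order $h=\beta D$.

**Orders above $h$.** If $\xi$ has order $r$, the condition $[\xi,u]\in\mathbb Z$ defines a sublattice of index $r$. Lemma 1(d) and Cauchy–Schwarz give

$$|F_k(\xi)|^2\lesssim\frac1{Dh}\sum_{v:\,[\xi,v^\circ]\in\mathbb Z}\Big|\sum_{c:\,(c,v)\in\mathcal R_k}\mu(c)e([\xi,c])\Big|^2.$$

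For fixed $v$, the relevant frequencies are $\xi=\alpha v^\circ$, with $\alpha$ a fraction of denominator at most $9D$. The integers $[v^\circ,c]$ have size $O(DQ)=O(D^2)$, and each value has mass at most $\theta$. By the large sieve, the squared inner sums total $O(D^2\theta)$ over all $\alpha$ and $k$. There are $O(D)$ vectors $v$, so these orders contribute $O(D^2\theta/h)=O(\eta^{24})$.

**Orders at most $h$.** For $r\le h$, let $K$ range over the cyclic subgroups of order $r$ in $\Lambda/r\Lambda$. Put

$$\nu(K)=D^{-1}\#\{v\in U_\kappa:\ v^\circ\text{ generates }K\}.$$

Define $\nu_{c,k}(K)$ in the same way, with the extra condition $(c,v)\in\mathcal R_k$. Then $\sum_k\nu_{c,k}(K)\le\nu(K)\lesssim1/r$ by Lemma 1(d).

A frequency of order $r$ is $a/r$, where $a$ generates some $K$, and

$$F_k(a/r)=\mathbb E_{c\sim\mu}\big[\nu_{c,k}(K)\,e([a,c]/r)\big].$$

Extend the sum of squares from the generators to all $a\in K$. By orthogonality, these orders contribute at most $\mathbb E\,Y(c,c')$ for independent $c,c'\sim\mu$, where

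$$Y(c,c')=\sum_{r\le h}r\sum_{K\ni c-c'}\sum_k\nu_{c,k}(K)\nu_{c',k}(K).$$

We have $Y(c,c)\lesssim h$. For $c\ne c'$, let $g_r$ be the greatest common divisor of $r$ and $\gcd(c-c')$. The condition $r\mid[u,c-c']$ defines a sublattice of index $r/g_r$. Hence

$$Y(c,c')\lesssim\sum_{r\le h}\sum_{K\ni c-c'}\nu(K)\lesssim\sum_{r\le h}g_r/r\le n^{o(1)}.\tag{7}$$

Call $k$ *popular at $c$* if $\mathcal R_k$ contains at least $\beta^{1/3}D$ rays based at $c$. At each $c$, only $O(\beta^{-1/3})$ indices are popular. Each index is popular on a set of mass $O(\beta^{2/3})$. So $c$ and $c'$ share a popular index with probability $O(\beta^{1/3})$.

Put $G=\beta^{-1/12}$. Discard the pairs with $c=c'$, those with $\gcd(c-c')>G$, and those sharing a popular index. By (7), the bound $h\theta\le\eta^{25}$ and Lemma 2, the discarded pairs contribute $n^{-\Omega(1)}$.

For each remaining pair, every $k$ is unpopular at $c$ or at $c'$. Define

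$$N_c(K)=\sum_{k\text{ unpopular at }c}\nu_{c,k}(K)^2,\qquad P_c(K)=\mathbb P_{c'}\big(c-c'\in K,\ \gcd(c-c')\le G\big).$$

Use symmetry, the bound $\nu_{c,k}(K)\le N_c(K)^{1/2}$ for unpopular $k$, and $r\nu(K)\lesssim1$. The remaining contribution is at most a constant times

$$\mathbb E\sum_{r,K}P_c(K)N_c(K)^{1/2}\le\Big(\mathbb E\sum_{r,K}P_c(K)^2\Big)^{1/2}\Big(\mathbb E\sum_{r,K}N_c(K)\Big)^{1/2}.\tag{8}$$

The sum $\sum_{r,K}N_c(K)$ counts, with weight $D^{-2}$, pairs $v,v'$ in one unpopular class together with an integer $r\le h$ dividing $[v^\circ,(v')^\circ]$. There are $O(\beta^{1/3}D^2)$ such pairs, and each non-parallel pair admits $n^{o(1)}$ values of $r$. The $O(D)$ parallel pairs admit at most $h$ values each. Thus

$$\sum_{r,K}N_c(K)\le n^{o(1)}\beta^{1/3}.$$

For the other factor, expand the square using independent $c',c''$. If $c-c'\in K$, then $K$ has a generator $a$ with $g_ra\equiv c-c'\pmod r$. This congruence has $g_r^2\le G^2$ solutions, so there are at most $G^2$ such subgroups for each $r$. If also $c-c''\in K$, then $r$ divides $[c-c',c-c'']$. Given $c'\ne c$, this determinant vanishes with probability at most $\theta$. Therefore

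$$\mathbb E\sum_{r,K}P_c(K)^2\le G^2(n^{o(1)}+h\theta).$$

So (8) is at most $n^{o(1)}G\beta^{1/6}=n^{o(1)}\beta^{1/12}$. Every contribution to (6) is $n^{-\Omega(1)}$. ∎

## Appendix F: Proof of Proposition 1

The sample count follows from Lemma 1(c), applied with radius $1/q$.

Let $(t',j')$ be an independent copy of $(t,j)$, and put $x'=c+j'v$. Call $(c,v,j,j')$ a *witness* if

- $v\in U_\eta$ and $|j-j'|\ge\eta Q$;
- both $x$ and $x'$ lie in the convex hull of $S$;
- the pair, in one of its two orders, refutes $c$.

We first show that a witness has probability at least $\eta$. Suppose otherwise.

**Step 1: The rank is nearly constant along rays.** List the $O(V)$ lattice points in the hull by increasing $H$, breaking ties arbitrarily. Let $\rho(y)$ be the position of $y$ in this list divided by $V$. Put $\rho=0$ outside the hull.

A point of the frame's triangle at distance more than $\eta$ from its sides lies in the hull. At all other points $\Phi\lesssim\eta$. By Lemma 3, $x$ lies in the hull with probability $1-O(\eta)$. Together with (3), (4) and our supposition, this shows that

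$$(t-t')(\rho(x)-\rho(x'))<0\quad\text{with probability }1-O(\eta).$$

On the other hand, the average of $3b_i\Phi$ over $i$ is $\Phi$. Lemma 3 therefore gives $\mathbb E[(8-9t)\rho(x)]=O(\eta)$. Since $\mathbb Et'=8/9$,

$$\mathbb E\big[(t-t')(\rho(x)-\rho(x'))\big]=2\,\mathbb E\big[(t-\tfrac89)\rho(x)\big]=O(\eta).$$

The product is bounded, so its absolute value also has mean $O(\eta)$. Treating the event $|t-t'|\le\eta^{1/6}$ separately, we obtain

$$\mathbb P\big(|\rho(x)-\rho(x')|>\eta^{2/3}\big)=O(\eta^{1/6}).$$

Partition the real line into intervals of length $\beta=\eta^{1/3}$, and let $\chi(y)$ label the interval containing $\rho(y)$. Averaging over shifts of the partition gives one for which

$$\mathbb P(\chi(x)\ne\chi(x'))=o(1).\tag{9}$$

Each label is carried by $O(\beta V)$ points of the hull. By Lemma 3, $\mathbb P(\chi(x)=k)=O(\beta)$ for every $k$.

**Step 2: The rays split into small classes.** Let $\pi$ be the law of $(c,v)$, and let $\kappa$ be a small constant. Put a ray $\ell=(c,v)\in S\times U_\kappa$ in $\mathcal R_k$ if

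$$\pi(\ell)\ge\kappa w(\ell)\qquad\text{and}\qquad\mathbb P_j(\chi(c+jv)=k)>1/2.$$

These sets are disjoint, and $w(\mathcal R_k)\le2\kappa^{-1}\mathbb P(\chi(x)=k)=O(\beta/\kappa)$.

Call an outcome *good* if $(c,v)\in\mathcal R_{\chi(x)}$ and $\Phi(x)\ge\kappa$. Each of the events $v\notin U_\kappa$, $\pi(\ell)<\kappa w(\ell)$ with $v\in U_\kappa$, and $\Phi(x)<\kappa$ has probability $O(\kappa)$. By (9) and Markov's inequality, the majority condition fails for $k=\chi(x)$ with probability $o(1)$. Fix $\kappa$ so that a bad outcome has probability at most $1/10$. Conditional on any value of $i$, this probability is at most $3/10$.

**Step 3: Rays in the same class cross too often.** Given $T$, let $p_i(\ell,y)$ be the joint law of $((c,v),x)$ for index $i$, and let $p_i(y)$ be its marginal. Consider the measure

$$\Gamma_T(\ell,\ell',y)=\frac{p_1(\ell,y)\,p_2(\ell',y)}{M(y)},\qquad M=\max\{p_1,p_2,\Phi/V\},$$

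with $0/0=0$. Its marginals on $(\ell,y)$ and $(\ell',y)$ are at most $p_1$ and $p_2$. Its total mass is at least $\sum_y(p_1+p_2-M)=1-O(\eta)$, by Lemma 3. After averaging over $T$, the triples for which both outcomes are good have mass at least $1/3$.

In such a triple, $\ell$ and $\ell'$ belong to the same class. Since $\Phi(y)\ge\kappa$, we have $b_3(y)\gtrsim1$, and hence $|\det(y-c,y-c')|\gtrsim1$. Now $y-c$ and $y-c'$ are integer multiples of $v^\circ$ and $(v')^\circ$, with multipliers $O(Q)$. It follows that

$$W(\ell,\ell')\gtrsim V/Q^2=D.$$

The two rays also determine $y$ and both primes. By (2)–(4) and $M(y)\ge\kappa/V$, the averaged good mass on a given pair of rays is at most a constant times

$$V\,\frac{\mu(c)\mu(c')}{D^2}\,\frac{\log^2n}{Q^2}\lesssim w(\ell)w(\ell')W(\ell,\ell')\log^2n.$$

Summing and applying Lemma 4 gives $1/3\lesssim n^{-\epsilon_1}\log^2n$, a contradiction. So a witness has probability at least $\eta$.

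**Step 4: Random cosets find the witnesses.** Let $N(c)$ count the witnesses based at $c$ with primes $\eta Q\le j<j'\le2Q$. By (2)–(4) and symmetry in $j,j'$,

$$\sum_c\mu(c)N(c)\gtrsim\eta DQ^2/\log^2n.$$

Both points of a witness are sampled if (S3) selects $q=j'-j$ and the coset $c+jv+q\Lambda$. Each admissible choice of $q$ and coset has probability $\gtrsim Q^{-3}$.

We bound the number of witnesses at $c$ that give one choice $z+q\Lambda$. Distinct primes $j,j'$ make $j$ invertible modulo $q$. Hence $v$ lies in $\mathbb Z(z-c)+q\Lambda$, a sublattice of index at least $q$. By Lemma 1(d), there are $O(\eta^{-2}D/Q)$ possibilities for $v$. Given $v$, the integer $j$ is determined modulo a number that is at least $q/\gcd(v)\ge\eta^2Q/3$. This leaves $O(\eta^{-2})$ possibilities for $j$.

Thus each choice arises from $O(\eta^{-4}D/Q)$ witnesses at $c$. The candidate $c$ is deleted with probability $\gtrsim N(c)\eta^4/(DQ^2)$. The expected fraction of $S$ deleted is therefore $\gtrsim\eta^5/\log^2n$, which exceeds $\eta^6$ for large $n$. ∎
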